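# How Far Can Margin Adjustment Go? Sharp Asymptotics for Deep ReLU Networks on Imbalanced Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The vector-scaling (VS) loss is meant for deep networks that are trained past zero error on imbalanced data, yet its sharp generalization theory assumes fixed features. We derive an explicit formula for the subgroup errors of ReLU networks of any fixed depth, with all layers optimized, at the end of the regularization path. The inputs have a few strong features with an arbitrary distribution and $d$ weak Gaussian features, where $d/n\to\gamma$. Under label imbalance with minority prior $\pi$, the formula is accurate up to an error exponentially small in $\gamma/\pi$.

As $\pi\to0$, the formula becomes exact and reveals a phase transition in $\kappa=\pi\gamma$. If $\kappa\to0$, the network predicts the majority class for every margin ratio that is not exponentially large. If $\kappa\to\infty$, inverse-frequency margins attain the Bayes balanced error. In between, we obtain all error rates in closed form and, for distinguishable groups, the margins that give Equal Opportunity. The proof rests on the fact that a ReLU network is half of its linearization plus a function with half its Lipschitz bound.

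## 1 Introduction

### 1.1 Motivation and contributions

Kini, Paraskevas, Oymak and Thrampoulidis [KPOT21] showed that, in the terminal phase of training (TPT), a linear classifier responds only to the multiplicative parameters of the VS-loss. These prescribe a margin for each subgroup. For Gaussian mixtures, they computed the resulting errors exactly, found the best margin ratio, and observed that group margins can produce Equal Opportunity. They also identified the gap between this theory and their experiments: the theory has fixed features, while the networks learn theirs.

This leaves the main practical questions open. *Which classifier does a deep network learn when the margins are adjusted? How should they be chosen? Can a good choice compensate for any amount of imbalance?* We answer these questions for minimum-norm ReLU networks.

- **Sharp asymptotics at every depth.** Theorem 1 gives the probability that the network predicts $+1$, as a function of the strong features, up to an exponentially small error. The Bayes boundary can be arbitrary. As a special case, the linear formulas of [KPOT21] hold for deep networks to the same accuracy.
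- **The limit of margin adjustment.** With $n_+$ minority and $n_-\gg n_+$ majority examples, the Bayes balanced error is attainable if and only if $n_-\ll\sqrt{n_+d}$. If $n_-\gg\sqrt{n_+d}$, performance is at chance level (Theorem 2 and Corollary 1).
- **Optimal tuning and fairness.** Below the threshold, $1/\pi$ is the right margin ratio and, for classes with equivalent laws, every other power of $1/\pi$ gives chance performance. At the threshold we solve the problem in closed form. For distinguishable groups, the margins that give Equal Opportunity also minimize the worst false-negative rate (Corollary 2).

### 1.2 Connections to related literature

**Margin adjustments.** Generalization bounds suggest the ratios $\pi^{-1/4}$ [CWG+19] and $\pi^{-1/2}$ [LJIY22]. The closest sharp results concern linear classifiers on Gaussian mixtures. Besides [KPOT21], they include the three-phase diagram of [LZZ25] under polynomial imbalance, and the approximations of [MC25], which lead to inverse-frequency margins as $d\to\infty$. We find a different transition, for nonlinear models and nonparametric class distributions, and we resolve its critical window.

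**Interpolating networks.** Benign overfitting is known for two-layer networks under various data models [FCB22, KYS23]. The bounds of [KGM+24] need only $d=\Omega(n)$ and match up to constants in the exponent. Linear decision boundaries are known for two-layer leaky ReLU networks on symmetric [LLWA21] or nearly orthogonal [FVB+22] data. Sharp results are available for linear classifiers [MRSY19, DKT19], deep random features [BPH23] and weight-tied two-layer networks [ZDKS23]. We know of no published formula for minimum-norm networks of arbitrary depth.

**Borrowed ideas.** Strong and weak features are a standard model of overparameterization [SRKL20, ZSS20]. The role of the squared hinge loss in linear max-margin classification was identified in [Sha22, ZKS+22]. We use Gaussian comparison [Gor85, TOH15], and path sums and layerwise Rademacher bounds in the manner of [NTS15]. The new step is a deterministic reduction, given in Section 3, that makes Gaussian comparison applicable to deep networks.

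## 2 Problem setup

**Data.** We observe i.i.d. pairs $(x_i,s_i)$, $i\in[n]$. A subgroup $s$ specifies a label $y_s\in\{\pm1\}$ and a group. There are finitely many subgroups, with priors $p_s>0$. The positive class has prior $\pi\le1/2$. We write $y_i=y_{s_i}$, and likewise for other subgroup parameters.

**Fairness metrics.** A model $f$ predicts $+1$ if and only if $f(x)>0$. Its error on subgroup $s$ is $\mathcal R_s$. The balanced error is the average of the two class-conditional errors. Equal Opportunity means that $\mathcal R_s$ is the same for all positive subgroups.

**Networks.** For a fixed depth $L\ge2$, let
$$f(x)=W_L\,\mathrm{relu}\big(\cdots\mathrm{relu}(W_1x+b_1)\cdots\big)+b_L,\qquad \mathcal C(f)=\prod_{l=1}^L\|W_l\|_F .$$
Like the intercept of an SVM, the biases are not penalized. We write $|\cdot|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function.

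### 2.1 Algorithms

**VS-loss.** For $\omega_s,\Delta_s>0$ and $\iota_s\in\mathbb R$, the loss of [KPOT21] is
$$\sum_{i}\omega_i\log\big(1+e^{\iota_i-\Delta_iy_if(x_i)}\big).\tag{1}$$

**Deep group-sensitive SVM.** With margins $\delta_s=1/\Delta_s$, consider
$$\inf_f\ \mathcal C(f)\quad\text{subject to}\quad y_if(x_i)\ge\delta_i,\quad i\in[n].\tag{2}$$
The argument of [RZH03, WLLM19] connects the two problems.

**Proposition 1.** *Suppose that both labels occur and (2) is feasible. Let $f_R$ minimize (1), up to a factor $2$, subject to $\sum_l\|W_l\|_F^2\le R^2$. For large $R$, a positive multiple of $f_R$ is feasible in (2), and its cost tends to the infimum as $R\to\infty$.*

Accordingly, a *terminal solution* is any feasible network whose cost is within a factor $1+o(1)$ of the infimum in (2). Here $o(1)$ is an arbitrary fixed positive sequence tending to zero with $n$.

## 3 Insights on deep margin maximization

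By homogeneity, we can rescale the layers so that $\|W_l\|_F=1$ for $l\ge2$. Then $f(x)=F(W_1x+b_1)$ and $\mathcal C(f)=\|W_1\|_F$. Put $a=(W_L\cdots W_2)^\top$, so that $|a|\le1$.

### 3.1 ReLU networks are half linear

The function $F$ is $1$-Lipschitz, but more is true, at every depth and width.

**Lemma 1.** *The function $h\mapsto F(h)-\frac12\langle a,h\rangle$ is $\frac12$-Lipschitz.*

### 3.2 Why nonlinear memorization does not pay

Fix a base point $h$. Define the *profile* of $F$ along $a$, and its crossing times, by
$$\varphi(t)=F(h+ta)+\tfrac12(1-|a|^2)t,\qquad t_c=\inf\{t:\varphi(t)\ge c\}\in[-\infty,\infty].$$

**Lemma 2.** *The profile is continuous and nondecreasing. For any vector $\zeta$, put $T=\langle a,\zeta\rangle$ and $q=|\zeta|^2-T^2\ge0$. Then*
$$|F(h+\zeta)-\varphi(T)|\le\sqrt q/2.\tag{3}$$
*If moreover $y\in\{\pm1\}$, $yF(h+\zeta)\ge\delta$ and $\ell:=\delta-yc>0$, then*
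$$yT\ \ge\ \delta-y(c-t_c)-\frac{q}{4\ell}.\tag{4}$$

In our application, $h$ depends on the strong features and $\zeta$ is linear in the weak ones. Thus (4) is the margin constraint of a classifier that is linear in the weak features, with a variable intercept $c-t_c$ and a slack $q/(4\ell)$.

The following heuristic guides the proof. For nearly orthonormal inputs, correcting a margin shortfall $r$ costs $r^2$ in squared norm. Spending $q$ away from the direction $a$ saves about $2r\cdot q/(4\ell)$, which is a net loss when $r<2\ell$. We can choose the level $c$ so that this holds outside a Gaussian tail event.

## 4 Generalization analysis and fairness tradeoffs

**Data model.** Let $(Z,S)$ have an arbitrary joint law, with $Z$ in the unit ball of $\mathbb R^k$, and put $Y=y_S$. We assume that the classes overlap: $0<\mathbb P(Y=1\mid Z)<1$ with positive probability. The input is
$$x=(Z,\tau\xi),\qquad \xi\mid(Z,S)\sim\mathcal N(\mu_S,I_d).$$
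The Gram matrix of the means is fixed, and $\bar\mu=1+\max_s|\mu_s|$. Problem (2) is rotation invariant, so the network is not told which features are strong.

**Learning regime.** The depth, the margins and the law of $(Z,S)$ are fixed, and
$$n\to\infty,\qquad d/n\to\gamma\ge1,\qquad\tau\to0,\qquad n\tau^2\to\infty .$$
Each weak feature is therefore small, while their total energy diverges. The hidden widths tend to infinity at any rate.

**Analysis of the deep SVM.** For $G\sim\mathcal N(0,1)$, let $\psi(t)=\mathbb E(t+G)_+$ and $\psi_2(t)=\mathbb E(t+G)_+^2$. For a measurable function $u$ with values in $[-\infty,\infty]$, and $\rho$ in the span of the means, define
$$\mathcal L_\beta(u,\rho)=\mathbb E\,\psi_2\big(\beta\delta_S-Y(u(Z)+\langle\rho,\mu_S\rangle)\big)+\gamma|\rho|^2 .$$
The minimization over $u$ is a scalar convex problem for each $z$. By Lemma 3, there is a unique $\beta>0$ such that
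$$\min_{u,\rho}\mathcal L_\beta(u,\rho)=\gamma,\tag{5}$$
and the minimizer $(u_\star,\rho_\star)$ is unique. Put $m_\star(z,s)=u_\star(z)+\langle\rho_\star,\mu_s\rangle$.

Let $\delta_\pm$ be the smallest margin among subgroups with label $\pm1$, and set
$$D=\beta(\delta_++\delta_-),\qquad\chi=\max_s\delta_s/\min_s\delta_s .$$
The number $D$ is the gap between the classes in units of the test noise. Finally, let $A_f(z,s)=\mathbb P(f(x)>0\mid Z=z,S=s)$ for a fresh input $x$.

**Theorem 1 (Sharp asymptotics at every depth).** *There are absolute constants $C,c>0$ with the following property. If $\gamma\ge\bar\mu^2$ and $D\ge C\bar\mu$, then with probability tending to one, every terminal solution satisfies*
$$\mathbb E\,\big|A_f(Z,S)-\Phi(m_\star(Z,S))\big|\ \le\ C\gamma\chi^2e^{-cD^2}.\tag{6}$$
*In particular, $\mathcal R_s$ differs from $\mathbb E[\Phi(-y_sm_\star(Z,s))\mid S=s]$ by at most the right side divided by $p_s$.*

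The gap $D$ is large under either overparameterization or label imbalance:
$$D^2\ge4(\gamma-1)/\chi^2\ \ \text{always},\qquad D^2\ge\gamma/(4\pi)\ \ \text{if each class is one subgroup}.$$
The first bound follows from $\gamma\le\mathcal L_\beta(0,0)\le1+\beta^2\max_s\delta_s^2$. The second follows from $\gamma\le\mathcal L_\beta(-\beta\delta_-,0)\le\pi D^2+3/4$.

**Remark 1 (Gaussian mixtures).** If $k=0$, the scale $\tau$ is irrelevant and the data are the isotropic mixtures of [KPOT21]. Then $u$ is a scalar, and $\mathcal L_{1/q}(b/q,\rho)-\gamma$ is their function $\eta_\delta(q,\rho,b)$. Under the conditions of Theorem 1, their formulas for the cost-sensitive and group-sensitive SVM therefore hold at every depth, up to the error in (6).

**Rare positives.** Now take $\mu_s=0$. The negative class is a single subgroup with margin $1$, on which $Z\sim P_0$. The positive class has groups $g\in[K]$ with priors $\pi\nu_g$, margins $\delta_g\ge1$ and laws $P_g\ll P_0$. The laws and the proportions $\nu_g>0$ are fixed. Put
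$$\Lambda_g=\frac{dP_g}{dP_0},\qquad\bar\delta=\Big(\sum_g\nu_g(1+\delta_g)^2\Big)^{1/2}.$$

We first let $n\to\infty$. We then let $\pi\to0$ along a sequence of parameters with $\gamma\ge1$ and
$$\pi\gamma\to\kappa\in[0,\infty],\qquad\pi\bar\delta\to\vartheta\in[0,\infty],\qquad(1+\delta_g)/\bar\delta\to w_g>0 .$$
Note that $\sum_g\nu_gw_g^2=1$. We call the margins *admissible* if $\log\bar\delta=o(\gamma/\pi)$. This includes every nonnegative power of $1/\pi$.

**Theorem 2 (Phase transition).** *Let the margins be admissible, and put $\Lambda=\sum_g\nu_gw_g\Lambda_g$. At every depth, and uniformly over terminal solutions, $A_f$ converges in probability in each of $L^1(P_0),\dots,L^1(P_K)$ to the following limit.*

1. *If $\kappa=0$, the limit is $0$.*
2. *If $0<\kappa<\infty$, the limit is*
$$\Phi\Big(\psi^{-1}\big(\sqrt\kappa\,\Lambda(z)\big)-\sqrt\kappa/\vartheta\Big),\qquad\text{where }\psi^{-1}(0)=-\infty.\tag{7}$$
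3. *If $\kappa=\infty$, the limit is $\mathbb 1[\Lambda(z)>1/\vartheta]$. Here the convergence is asserted off the set $\{\Lambda=1/\vartheta\}$.*

**Fairness tradeoffs.** We begin with label imbalance alone.

**Corollary 1 (Balanced error).** *Let $K=1$ and $P_1\ne P_0$.*

1. *If $\kappa=0$, the balanced error tends to $1/2$ for all admissible margins.*
2. *If $0<\kappa<\infty$, its best limit over admissible margins is*
$$\frac12-\frac12\max_{b\ge0}\ \mathbb E_{P_0}\Big[(\Lambda-1)\,\Phi\big(\psi^{-1}(\sqrt\kappa\Lambda)-b\big)\Big].$$
*This lies strictly between the Bayes balanced error and $1/2$.*
3. *If $\kappa=\infty$, the choice $\delta_1=1/\pi$ attains the Bayes balanced error. If also $P_0\ll P_1$, then $\delta_1=\pi^{-p}$ gives $1/2$ for every $p\ge0$ other than $1$.*

Since $\pi\gamma\approx n_+d/n_-^2$, the transition occurs at $n_-\asymp\sqrt{n_+d}$. The failure above this threshold is not caused by a lack of information. For fixed $\gamma$, keeping each majority example with probability $\pi^{2/3}$ moves the same problem from case 1 to case 3.

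Next, suppose that the group of a positive example can be read from its strong features.

**Corollary 2 (Equal Opportunity).** *Let $0<\kappa<\infty$ and $\vartheta\in(0,\infty]$, and let $P_1,\dots,P_K$ be mutually singular. Exactly one vector $(w_g)$ gives Equal Opportunity in the limit. For this $\vartheta$, it is also the unique minimizer of the largest limiting false-negative rate. If the law of $\Lambda_g$ under $P_g$ does not depend on $g$, then $w_g\propto1/\nu_g$, and the common rate is*
$$\mathbb E_{P_1}\Phi\Big(\sqrt\kappa/\vartheta-\psi^{-1}\big(\sqrt{\kappa_{\rm eo}}\,\Lambda_1\big)\Big),\qquad\frac1{\kappa_{\rm eo}}=\sum_g\frac1{\kappa\nu_g}.$$

In this symmetric case, Equal Opportunity gives every group an effective parameter no larger than $\min_g\kappa\nu_g$, which is set by the rarest group.

## 5 Concluding remarks

In this model, a minimum-norm ReLU network learns an arbitrary function of the strong features and memorizes through a single direction of the weak ones. Larger minority margins give the minority more weight, but they also add memorization noise. The parameter $\kappa$ determines which effect prevails.

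The results have four limitations.

- They concern near-minimizers of (2). Gradient descent need not find these.
- Theorem 1 is not exact at fixed $(\gamma,\pi)$, and its constants are too conservative for numerical use.
- Theorem 2 uses an iterated limit.
- Labels are binary, and the gap $D$ must be large. If both classes contain a majority group with a small margin, $D$ can stay bounded, and then our bound is uninformative.

## Organization of the supplementary material

1. Section A proves the deterministic statements of Sections 2 and 3.
2. Section B proves Theorem 1.
3. Section C proves Theorem 2 and its corollaries.

## A Margin properties of deep ReLU networks

### A.1 Proof of Proposition 1

Put $B=(R^2/L)^{L/2}$. The AM–GM inequality gives $\mathcal C(f_R)\le B$. If $f_0$ is feasible in (2), then $Bf_0/\mathcal C(f_0)$ satisfies the norm constraint once its layers are rescaled to equal norm. Hence the loss of $f_R$ is $O(e^{-B/\mathcal C(f_0)})$.

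With $m_R=\min_i\Delta_iy_if_R(x_i)$, this loss is at least $\omega_{\min}\log(1+e^{\iota_{\min}-m_R})$. So $m_R\ge B/\mathcal C(f_0)-O(1)$. The network $f_R/m_R$ is then feasible for large $R$, with cost at most $(1+o(1))\mathcal C(f_0)$. Since $f_0$ was arbitrary, the claim follows. ∎

### A.2 Proof of Lemma 1

The difference quotients of the ReLU lie in $[0,1]$. Hence, for any $h,h'$,
$$F(h)-F(h')=W_L\Theta_{L-1}W_{L-1}\cdots W_2\Theta_1(h-h')=:\langle p,h-h'\rangle,$$
where the $\Theta_l$ are diagonal with entries in $[0,1]$.

The coordinate $a_j$ is the sum, over paths from unit $j$ to the output, of the product of the weights along the path. The coordinate $p_j$ is the same sum with each term multiplied by a number in $[0,1]$. Writing $\bar W$ for the entrywise absolute value, we get
$$|p_j-a_j/2|\le\tfrac12(\bar W_L\cdots\bar W_2)_j .$$
Thus $|p-a/2|\le\frac12\prod_{l\ge2}\|\bar W_l\|_F=\frac12$. ∎

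### A.3 Proof of Lemma 2

Continuity is clear. For $t'>t$, Lemma 1 gives $\varphi(t')-\varphi(t)\ge\frac12(1-|a|)(t'-t)\ge0$.

Next, $|\zeta-ta|^2\le(T-t)^2+q$. Applying Lemma 1 to $h+\zeta$ and $h+ta$ gives
$$\big|F(h+\zeta)-\varphi(t)-\tfrac12(T-t)\big|\le\tfrac12\sqrt{(T-t)^2+q}.\tag{8}$$
Taking $t=T$ proves (3).

For (4), take any $t$ with $y\varphi(t)\le yc$, and put $x=y(T-t)$. By (8), $x+\sqrt{x^2+q}\ge2\ell$. Either $x\ge2\ell$, or squaring gives $q\ge4\ell^2-4\ell x$. In both cases $x\ge\ell-q/(4\ell)$.

This applies to every $t<t_c$ if $y=1$, and to every $t>t_c$ if $y=-1$. It rules out $yt_c=+\infty$, and for finite $t_c$ it gives (4) on letting $t\to t_c$. If $yt_c=-\infty$, then (4) is trivial. ∎

## B Asymptotic analysis of the deep SVM

### B.1 Preliminaries

We use $\psi_2'=2\psi$ and $\psi'=\Phi$.

**Lemma 3.** *Equation (5) has a unique solution $\beta>0$. The minimizer is unique, up to null sets for $u_\star$. For bounded $u$ and any $\rho$, the score $m=u(Z)+\langle\rho,\mu_S\rangle$ satisfies*
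$$\mathcal L_\beta(u,\rho)-\gamma\ \ge\ \tfrac13\,\mathbb E|\Phi(m)-\Phi(m_\star)|^3.\tag{9}$$

*Proof.* Fix $(\beta,\rho)$ and condition on $Z=z$. If both labels are possible, the objective is strictly convex and coercive in $u(z)$. Otherwise it is minimized only at $u(z)=\pm\infty$, according to the label. The minimum is a finite convex function of $(\beta,\rho)$, bounded by the value at $u=0$. Adding $\gamma|\rho|^2$ gives a unique minimizing $\rho$.

The function $\Gamma(\beta)=\min\mathcal L_\beta$ is finite and convex on $\mathbb R$. It is strictly increasing, because the minimizing $u$ is finite with positive probability. Hence it is continuous and tends to infinity. Since $\Gamma(0)\le1/2<\gamma$, equation (5) has a unique solution, which is positive.

With $r_\star=\beta\delta_S-Ym_\star$, the optimality conditions are
$$\mathbb E[Y\psi(r_\star)\mid Z]=0,\qquad\mathbb E[Y\psi(r_\star)\mu_S]=\gamma\rho_\star .$$
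Expand $\mathcal L_\beta$ around its minimizer, conditioning on $Z$ first. The linear terms cancel. The second derivative of $x\mapsto\psi_2(\beta\delta_S-Yx)$ is at least $2\Phi(-|x|)$. So the left side of (9) is at least the expectation of
$$\int_{x\text{ between }m_\star\text{ and }m}2\,|m-x|\,\Phi(-|x|)\,dx .$$
This also holds when $m_\star$ is infinite, since the function and its derivative vanish there.

Let $p=|\Phi(m)-\Phi(m_\star)|$. Restrict the integral to those $x$ with $|\Phi(x)-\Phi(m_\star)|\in[p/4,p/2]$. There $\Phi(-|x|)\ge p/4$. As $\Phi$ is $\frac25$-Lipschitz, this interval has length at least $5p/8$, and $|m-x|\ge5p/4$ on it. The integral is therefore at least $p^3/3$. ∎

**Conventions.** Multiplying all margins and $f$ by $\beta$, we assume $\beta=1$ and write $\mathcal L=\mathcal L_1$. We assume $D\ge5\cdot10^4\bar\mu$ and set
$$M=\max_s\delta_s\ge D/2,\qquad\eta=D/10^4\ge5\bar\mu,\qquad\varepsilon=e^{-\eta^2/4}\le0.002,\qquad M'=M+3\eta .$$
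Let $\mathrm{clip}_t$ be the projection onto $[-t,t]$, and put $\tilde G=\mathrm{clip}_\eta(G)$. Then $\|G-\tilde G\|_{L^2}\le\varepsilon$ and $\Phi(-\eta)\le\varepsilon$. The truncated objective
$$\tilde{\mathcal L}(u,\rho)=\mathbb E\big(\delta_S-Y(u(Z)+\langle\rho,\mu_S\rangle)+\tilde G\big)_+^2+\gamma|\rho|^2$$
satisfies $|\tilde{\mathcal L}^{1/2}-\mathcal L^{1/2}|\le\varepsilon$.

We write $\Pi$ for the projection onto the span of the means. "W.h.p." means with probability tending to one.

### B.2 Background on Gaussian comparison

Let $X\in\mathbb R^{n\times d}$, $\mathbf G=(G_i)\in\mathbb R^n$ and $H\in\mathbb R^d$ have independent standard normal entries. For compact sets $\mathcal V\subset\mathbb R^d\times\mathbb R^j$ and $\mathcal A\subset\mathbb R^n$, and continuous $\Psi$, put
$$\mathrm{PO}=\min_{(v,w)\in\mathcal V}\max_{\alpha\in\mathcal A}\ -\alpha^\top Xv+\Psi(v,w,\alpha),$$
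$$\mathrm{AO}=\min_{(v,w)\in\mathcal V}\max_{\alpha\in\mathcal A}\ |v|\langle\mathbf G,\alpha\rangle-|\alpha|\langle H,v\rangle+\Psi(v,w,\alpha).$$
The Gaussian min-max theorem states that $\mathbb P(\mathrm{PO}<t)\le2\mathbb P(\mathrm{AO}\le t)$. If the sets are convex and $\Psi$ is convex-concave, then also $\mathbb P(\mathrm{PO}>t)\le2\mathbb P(\mathrm{AO}\ge t)$. See [Gor85, TOH15], and [KZSS21] for the auxiliary variable $w$.

We apply the theorem conditionally on $(z_i,s_i)_{i\le n}$, with $t\downarrow0$. The rows of $X$ are $y_i(\xi_i-\mu_i)$, and $\mathcal A=\{\alpha\ge0:|\alpha|\le1\}$.

We also use the Chevet–Gordon bound $\mathbb E\|BX\|_{\rm op}\le\sqrt d\,\|B\|_{\rm op}+\|B\|_F$ [Gor85]. Let $\lambda_i\in[0,1]$ be functions of $(z_i,s_i)$, and take $B=\mathrm{diag}(\sqrt{\lambda_i})$. Gaussian concentration, and a Frobenius bound for the means, give
$$\Big\|\frac1d\sum_i\lambda_i\xi_i\xi_i^\top\Big\|_{\rm op}^{1/2}\le\max_i\sqrt{\lambda_i}+\bar\mu\Big(\frac1d\sum_i\lambda_i\Big)^{1/2}+o_P(1).\tag{10}$$

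### B.3 An upper bound on the cost

**Lemma 4.** *The infimum in (2) is at most $(1+o_P(1))/\tau$.*

*Proof.* Fix $\sigma>1$. Since $\sigma^2\Gamma(1/\sigma)<\gamma\sigma^2$, some $(u,\rho)$ satisfies
$$\mathbb E\big(\delta_S-Y(u(Z)+\langle\rho,\mu_S\rangle)+\sigma G\big)_+^2<\gamma(\sigma^2-|\rho|^2).\tag{11}$$
By truncation and density in $L^2$, we may take $u$ to be a fixed two-layer ReLU network.

Apply the convex comparison with $\mathcal V=\{|v|\le\sigma\}$ and
$$\Psi=\sum_i\alpha_i\big(\delta_i-y_iu(z_i)-y_i\langle v,\mu_i\rangle\big).$$
In the AO, choose $v=\rho+\sqrt{\sigma^2-|\rho|^2}\,H'/|H'|$, where $H'=H-\Pi H$. By (11) and the law of large numbers, the inner maximum is zero w.h.p. So w.h.p. some $v$ with $|v|\le\sigma$ satisfies $y_i(u(z_i)+\langle v,\xi_i\rangle)\ge\delta_i$ for all $i$.

Compute $\langle v,\xi\rangle$ by a chain of single units, with weight norm $(|v|/\tau)^{1/L}$ in each layer. A large first bias keeps the chain active on the sample, and the output bias cancels it. In parallel, place the network $u$, padded to depth $L$. The squared cost is at most
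$$\big((\sigma/\tau)^{2/L}+O(1)\big)^L=(1+o(1))\sigma^2/\tau^2 .$$
Since $\sigma>1$ was arbitrary, the lemma follows. ∎

Normalize a terminal solution as in Section 3, and write $W_1=[U,\ V/\tau]$. Define
$$v=V^\top a,\qquad\hat\sigma=|v|,\qquad\hat\rho=\Pi v,\qquad q(\xi)=|V\xi|^2-\langle v,\xi\rangle^2 .$$
The quadratic form $q$ is positive semidefinite, with trace $\Omega=\|V\|_F^2-\hat\sigma^2$. By Lemma 4, w.h.p. and uniformly over terminal solutions,
$$\|U\|_F\le2/\tau,\qquad\hat\sigma^2+\Omega\le1+o_P(1).\tag{12}$$

### B.4 Reduction to a partially linear classifier

Let $\varphi_z$ and $t_c(z)$ be the profile and crossing times at the base point $Uz+b_1$. A *window* is a measurable, uniformly bounded family of intervals $I(z)$ with a common length $|I|>0$. It does not depend on $n$ or on the sample. Define
$$u_I(z)=\frac1{|I|}\int_{I(z)}\mathrm{clip}_{M'}\big(c-t_c(z)\big)\,dc .$$
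If $\ell_i:=\min_{c\in I(z_i)}(\delta_i-y_ic)>0$, then
$$\max\{y_i\langle v,\xi_i\rangle,-3\eta\}\ \ge\ \delta_i-y_iu_I(z_i)-\frac{q(\xi_i)}{4\ell_i}.\tag{13}$$
To see this, fix $c$. If $y_i(c-t_c)\ge M'$, use $\delta_i-M'\le-3\eta$. Otherwise clipping does not decrease $y_i(c-t_c)$, and (4) applies with $\zeta=V\xi_i$. Then average over $c$.

Let $\mathcal U_n(I)$ be the class of functions $u_I$ arising from all normalized networks with $\|U\|_F\le2/\tau$.

**Lemma 5.** *Let $\Theta(t,z,s,\tilde g)$ be bounded and uniformly Lipschitz in $t\in[-M',M']$. Then $n^{-1}\sum_i\Theta(u(z_i),z_i,s_i,\tilde G_i)$ differs from its expectation by $o_P(1)$, uniformly over $u\in\mathcal U_n(I)$.*

*Proof.* By symmetrization and contraction [LT91], it suffices to show that the Rademacher complexity $\mathfrak R(\mathcal U_n(I))$, defined with absolute values, tends to zero.

Let $\mathcal H_l$ consist of the functions $p(z)-p(0)$, where $p$ is a depth-$l$ network on $\mathbb R^k$ of cost at most $1$. These are bounded by $1$ on the unit ball, and $\mathfrak R(\mathcal H_1)\le n^{-1/2}$. By homogeneity and Cauchy–Schwarz, each member of $\mathcal H_{l+1}$ has the form
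$$\sum_jc_j\,[\mathrm{relu}(p_j+b_j)-\mathrm{relu}(b_j)],\qquad p_j\in\mathcal H_l,\quad\sum_j|c_j|\le1 .$$
Clipping $b_j$ to $[-1,1]$ does not change the bracket. Contraction gives $\mathfrak R(\mathcal H_{l+1})\le2\mathfrak R(\mathcal H_l)+3n^{-1/2}$, so $\mathfrak R(\mathcal H_L)\le2^{L+1}n^{-1/2}$.

For fixed $t$, the function $z\mapsto\varphi_z(t)$ is a constant plus a member of $(2/\tau)\mathcal H_L$. Since $\varphi_z$ is monotone,
$$u_I(z)=-M'+\frac1{|I|}\int_{\mathbb R}\Upsilon_{t,z}(\varphi_z(t))\,dt,\qquad\Upsilon_{t,z}(x)=\mathrm{Leb}\{c\in I(z):c\le x,\ |c-t|\le M'\}.$$
Each $\Upsilon_{t,z}$ is $1$-Lipschitz and bounded by $|I|$. For some fixed $B$, it vanishes when $|t|>B$, and it is constant on $(-\infty,-B]$ and on $[B,\infty)$. The additive constant in $\varphi_z(t)$ can therefore be restricted to absolute value at most $B+2/\tau$.

Applying contraction for each $t$ and integrating gives $\mathfrak R(\mathcal U_n(I))=O(1/(\tau\sqrt n))\to0$. ∎

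For $b\in\mathbb R^n$, define
$$J(\sigma,\rho,b)=\Big(\frac1n\sum_i\big(b_i-y_i\langle\rho,\mu_i\rangle+\sigma\tilde G_i\big)_+^2+\gamma|\rho|^2\Big)^{1/2}.$$

**Lemma 6.** *Let $\mathcal K_n$ be a set of triples $(\sigma,\rho,b)$ with $|\rho|\le\sigma\le2$, determined by $(z_i,s_i)_{i\le n}$. Suppose that w.h.p.*
$$J(\sigma,\rho,b)\ge\sigma(\sqrt\gamma+\varepsilon)+\varepsilon\quad\text{on }\mathcal K_n.\tag{14}$$
*Then w.h.p. there is no pair $(v,b)$ such that $(|v|,\Pi v,b)\in\mathcal K_n$ and $\max\{y_i\langle v,\xi_i\rangle,-3\eta\}\ge b_i$ for all $i$.*

*Proof.* Consider the pairs $(v,w)$ for which some $b$ satisfies $(|v|,\Pi v,b)\in\mathcal K_n$ and $\max\{w_i,-3\eta\}\ge b_i$ for all $i$. Let $\mathcal V$ be the closure of this set.

A coordinate that is at most $-3\eta$ contributes nothing to $J$, because $2\bar\mu+2\eta\le3\eta$. By monotonicity and continuity, (14) therefore extends to $J(|v|,\Pi v,w)$ on $\mathcal V$.

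Apply the comparison on $\mathcal V\cap\{|w|\le R\}$, with $\Psi=\sum_i\alpha_i(w_i-y_i\langle v,\mu_i\rangle)$. If a pair as in the statement exists, then taking $w_i=y_i\langle v,\xi_i\rangle$ shows that $\mathrm{PO}\le0$ for all large $R$.

On the other hand, $\mathrm{AO}\le0$ implies that some $(v,w)\in\mathcal V$, with $\sigma=|v|$ and $\rho=\Pi v$, satisfies
$$\Big(\sum_i(w_i-y_i\langle\rho,\mu_i\rangle+\sigma G_i)_+^2\Big)^{1/2}\le\langle H,v\rangle_+\le|H|\sqrt{\sigma^2-|\rho|^2}+2|\Pi H| .$$
Divide by $\sqrt n$ and replace $G_i$ by $\tilde G_i$. This gives $J(\sigma,\rho,w)\le\sigma(\sqrt\gamma+\varepsilon)+o_P(1)$, with an error that does not depend on $v$, $w$ or $R$. By (14), the probability of this event tends to zero uniformly in $R$. Let $R\to\infty$. ∎

### B.5 Proof of Theorem 1

**Step 1: the weak features enter through one direction.** We show that, w.h.p., every terminal solution has
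$$|\hat\sigma-1|\le20\varepsilon,\qquad\Omega\le41\varepsilon.\tag{15}$$

*A dual variable.* Let $(\tilde u,\tilde\rho)$ minimize $\tilde{\mathcal L}$, with value $N^2$. Since $\tilde G$ is bounded, pointwise minimization gives a bounded measurable $\tilde u$. We have $|N-\sqrt\gamma|\le\varepsilon$, so $|\tilde\rho|\le2$ and $|\langle\tilde\rho,\mu_s\rangle|\le\eta$. Put
$$r=\delta_S-Y\tilde u(Z),\qquad\alpha=(r-Y\langle\tilde\rho,\mu_S\rangle+\tilde G)_+,\qquad\bar\alpha=(r+2\eta)_+ .$$
Then $\alpha\le\bar\alpha\le\alpha+4\eta$, and $\bar\alpha$ depends only on $(Z,S)$. The optimality conditions are
$$\mathbb E[\alpha Y\mid Z]=0,\qquad\mathbb E[\alpha Y\mu_S]=\gamma\tilde\rho.\tag{16}$$
They imply $N^2=N_1+N_2$, where $N_1=\mathbb E[\alpha\delta_S]$ and $N_2=\mathbb E[\alpha\tilde G]$.

By (16), each class contributes half of $\mathbb E\alpha$, so $N_1\ge\frac D2\mathbb E\alpha$. Since $\alpha$ is nondecreasing in $\tilde G$, we also have $0\le N_2\le\eta\,\mathbb E\alpha\le2\cdot10^{-4}N_1$. Therefore
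$$N_1\ge0.99\gamma,\qquad\mathbb E\alpha\le2.1\gamma/D.\tag{17}$$

*Choice of the window.* Let $j(z)=1$ if $\tilde u(z)\ge(\delta_+-\delta_-)/2$, and $j(z)=-1$ otherwise. Take
$$I(z)=\tilde u(z)-j(z)\,[D/10,\ D/8],\qquad\ell=\min_{c\in I(Z)}(\delta_S-Yc).$$
If $Y=j(Z)$, then $\ell=r+D/10$. If $Y=-j(Z)$, then $r\ge D/2$ and $\ell=r-D/8$. In both cases, on $\{\bar\alpha>0\}$,
$$\ell\ge D/11,\qquad\lambda:=\bar\alpha/(2\ell)\le0.67 .$$
Set $\lambda=0$ elsewhere. By (17) and $\gamma\ge\bar\mu^2$,
$$\frac{\bar\mu^2}{\gamma}\mathbb E\lambda\le\frac{\bar\mu^2}\gamma\cdot\frac{5.5}D\Big(\frac{2.1\gamma}D+4\eta\Big)\le0.0025 .$$

Put $e_i=q(\xi_i)/(4\ell_i)$ if $\bar\alpha_i>0$, and $e_i=0$ otherwise. Since $(\sqrt{0.67}+0.05)^2<0.76$, inequality (10) gives, w.h.p.,
$$\frac1n\sum_i\bar\alpha_ie_i=\frac1{2n}\sum_i\lambda_iq(\xi_i)\le0.38\,\gamma\,\Omega .$$
By (12), $\Omega\le2(1-\hat\sigma)+o_P(1)$. So if $\hat\sigma\le1-20\varepsilon$, the right side is w.h.p. at most $0.77\gamma(1-\hat\sigma)$.

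*Comparison.* Let $\mathcal K_n$ consist of the triples with $|\rho|\le\sigma\le1-20\varepsilon$ and
$$b_i=\begin{cases}\delta_i-y_iu(z_i)-e_i,&\bar\alpha_i>0,\\-3\eta,&\bar\alpha_i=0,\end{cases}$$
where now $u$ ranges over $\mathcal U_n(I)$, and $e\ge0$ ranges over all vectors with $n^{-1}\sum_i\bar\alpha_ie_i\le0.77\gamma(1-\sigma)$.

Let $\alpha_i$ be the value of $\alpha$ at $(z_i,s_i,\tilde G_i)$. By Cauchy–Schwarz, Lemma 5, (16) and (17), uniformly on $\mathcal K_n$,
$$\begin{aligned}(N+o_P(1))\,J&\ge\frac1n\sum_i\alpha_i\big(b_i-y_i\langle\rho,\mu_i\rangle+\sigma\tilde G_i\big)+\gamma\langle\tilde\rho,\rho\rangle\\&\ge N_1+\sigma N_2-0.77\gamma(1-\sigma)-o_P(1)\\&\ge\sigma N^2+0.22\gamma(1-\sigma)-o_P(1).\end{aligned}$$
Hence w.h.p. $J\ge\sigma N+4\varepsilon\ge\sigma(\sqrt\gamma+\varepsilon)+2\varepsilon$ on $\mathcal K_n$. By (13) and Lemma 6, w.h.p. no terminal solution has $\hat\sigma\le1-20\varepsilon$. Together with (12), this proves (15).

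**Step 2: the intercepts near level zero are nearly optimal.** Let $\theta=\varepsilon^{1/3}/(4\chi)$. Use the constant windows $I_\pm=\pm[\theta,2\theta]$, and write $u_\pm=u_{I_\pm}$. We claim that, w.h.p.,
$$\mathcal L(u_\pm,\hat\rho)\le\gamma(1+700\chi\varepsilon).\tag{18}$$

Since $\delta_{\min}=M/\chi\ge4\theta$, inequality (13) holds for all $i$ with slack $e_i=q(\xi_i)/(2\delta_{\min})$. By (15), and (10) with $\lambda_i=1$, w.h.p.
$$\frac1n\sum_ie_i\le\frac{4.1\gamma\Omega}{2\delta_{\min}}\le\frac{85\gamma\varepsilon}{\delta_{\min}} .$$

Let $\mathcal K_n$ consist of the triples with $|\rho|\le\sigma$, $|\sigma-1|\le20\varepsilon$ and $b_i=\delta_i-y_iu(z_i)-e_i$. Here $e\ge0$ has average at most $85\gamma\varepsilon/\delta_{\min}$, $u\in\mathcal U_n(I_\pm)$, and $\mathcal L(u,\rho)>\gamma(1+700\chi\varepsilon)$.

The numbers $\varsigma_i=\delta_i-y_i(u(z_i)+\langle\rho,\mu_i\rangle)+\tilde G_i$ are at most $3M$. So $(\varsigma_i-e_i)_+^2\ge(\varsigma_i)_+^2-6Me_i$. Also $\tilde{\mathcal L}\ge(1-2\varepsilon)\mathcal L$, because $\mathcal L\ge1$. Lemma 5, with a finite net for $\rho$, now gives uniformly on $\mathcal K_n$
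$$J(1,\rho,b)^2\ge\tilde{\mathcal L}(u,\rho)-510\gamma\chi\varepsilon-o_P(1)\ge\gamma(1+185\varepsilon)-o_P(1).$$

Changing the first argument from $1$ to $\sigma$ changes $J$ by at most $20\varepsilon+o_P(1)$. Thus $J(\sigma,\rho,b)\ge\sqrt\gamma(1+60\varepsilon)-o_P(1)$, whereas $\sigma(\sqrt\gamma+\varepsilon)\le\sqrt\gamma(1+22\varepsilon)$. Lemma 6 proves (18).

Put $m_\pm=u_\pm(Z)+\langle\hat\rho,\mu_S\rangle$. By (9) and Jensen's inequality,
$$\mathbb E|\Phi(m_\pm)-\Phi(m_\star)|\le(2100\gamma\chi\varepsilon)^{1/3}.\tag{19}$$

**Step 3: test points.** Condition on the training set and on $(Z,S)=(z,s)$. Then $T=\langle v,\xi\rangle$ has law $\mathcal N(\langle\hat\rho,\mu_s\rangle,\hat\sigma^2)$, and $\mathbb Eq(\xi)\le(1+|\mu_s|^2)\Omega\le\gamma\Omega$. By (3) and Markov's inequality,
$$\mathbb P\big(|f(x)-\varphi_z(T)|\ge\theta\big)\le\frac{\gamma\Omega}{4\theta^2}\le164\gamma\chi^2\varepsilon^{1/3}.$$
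Outside this event, $T>t_\theta(z)$ implies $f(x)>0$, and $f(x)>0$ implies $T\ge t_{-\theta}(z)$.

Since $t_c$ is nondecreasing in $c$,
$$u_+\le\max\{-M',\,2\theta-t_\theta\},\qquad u_-\ge\min\{M',\,-2\theta-t_{-\theta}\}.$$
We also have $\sup_t|\Phi(t/\hat\sigma)-\Phi(t)|\le20\varepsilon$ and $\Phi(-M'+|\langle\hat\rho,\mu_s\rangle|)\le\varepsilon$. Combining these facts,
$$\Phi(m_+)-e_0\le A_f(z,s)\le\Phi(m_-)+e_0,\qquad e_0=164\gamma\chi^2\varepsilon^{1/3}+\theta+21\varepsilon .$$
With (19), the left side of (6) is at most an absolute constant times $\gamma\chi^2\varepsilon^{1/3}$. Finally, $\varepsilon^{1/3}=\exp(-D^2/(12\cdot10^8))$. ∎

## C Rare positives and optimal tuning

### C.1 Proof of Theorem 2

We return to the original margins. Put
$$\bar D=\beta\bar\delta,\qquad D_g=\beta(1+\delta_g)=(w_g+o(1))\bar D,\qquad t(z)=u_\star(z)+\beta .$$
Equation (5) and the pointwise optimality condition become
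$$\gamma=\pi\sum_g\nu_g\mathbb E_{P_g}\psi_2(D_g-t)+(1-\pi)\mathbb E_{P_0}\psi_2(t),\tag{20}$$
$$(1-\pi)\psi(t)=\pi\sum_g\nu_g\Lambda_g\,\psi(D_g-t),\tag{21}$$
with $t=-\infty$ where $\Lambda=0$.

**Reduction to the formula.** Comparing with $t\equiv0$ gives
$$\gamma\le\pi\bar D^2+3/4.\tag{22}$$
So $\bar D^2\ge\gamma/(4\pi)\to\infty$. Also $D=\min_gD_g$ is at least a fixed multiple of $\bar D$, and $\chi=O(\bar\delta)$. For admissible margins, Theorem 1 eventually applies, and its error is $o(\pi)$. It therefore suffices to find the pointwise limit of $\Phi(t-\beta)$ and apply bounded convergence.

**The scale $\bar D$.** Where $t\ge0$, equation (21) gives
$$(1-\pi)t\le\pi\sum_g\nu_g\Lambda_g(D_g+1).$$
Hence $t_+/\bar D\to0$ pointwise. Since $\psi_2(x)\ge x_+^2$, equation (20) and Fatou's lemma give
$$\liminf\frac\gamma{\pi\bar D^2}\ge\sum_g\nu_gw_g^2=1 .$$
Together with (22), this shows that $\pi\gamma-3\pi/4\le(\pi\bar D)^2\le(1+o(1))\pi\gamma$. Thus
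$$\pi\bar D\to\sqrt\kappa,\qquad\frac\beta{\pi\bar D}=\frac1{\pi\bar\delta}\to\frac1\vartheta .$$

**The three regimes.** Fix $z$ with $\Lambda(z)>0$. The left side of (21) increases in $t$, and the right side decreases. For arguments of size $o(\bar D)$, the right side is $\pi\bar D(\Lambda+o(1))$.

If $\kappa<\infty$, comparing the two sides at fixed arguments gives $t\to\psi^{-1}(\sqrt\kappa\Lambda)$. For $\kappa=0$, this limit is $-\infty$, and $\beta>0$ gives case 1. For $\kappa>0$, we have $\beta\to\sqrt\kappa/\vartheta$, which gives (7).

If $\kappa=\infty$, compare the two sides at $\pi\bar Dx$ for fixed $x>0$. Since $\psi(t)\sim t$ as $t\to\infty$, we get $t/(\pi\bar D)\to\Lambda$. Hence $u_\star/(\pi\bar D)\to\Lambda-1/\vartheta$, which gives case 3.

Where $\Lambda=0$, we have $\Phi(u_\star)=0$ in all three regimes. ∎

### C.2 Proof of Corollary 1

A rule that predicts $+1$ with probability $A(z)$ has balanced error
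$$\tfrac12-\tfrac12\mathbb E_{P_0}[(\Lambda-1)A].$$
This is minimized by $A=\mathbb 1[\Lambda>1]$, and the values on $\{\Lambda=1\}$ are irrelevant. For $K=1$ we have $w_1=1$, and by passing to subsequences we may assume that $\vartheta$ exists.

Case 1 is immediate. For case 3, the margin $\pi^{-p}$ gives $\vartheta=0$, $1$ or $\infty$ according as $p<1$, $p=1$ or $p>1$. If $P_0\ll P_1$, then $\Lambda>0$ almost surely, so the first and last choices give constant rules.

In case 2, admissible margins realize every $b=\sqrt\kappa/\vartheta\in[0,\infty]$. The limiting error is continuous on this compact interval and equals $1/2$ at $b=\infty$. For finite $b$, the rule (7) is strictly increasing in $\Lambda$, which is nonconstant with mean $1$. Hence the error is below $1/2$, and the optimal $b$ is finite. The rule is also strictly below $1$ on $\{\Lambda>1\}$, a set of positive measure. So the error exceeds the Bayes value. ∎

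### C.3 Proof of Corollary 2

By mutual singularity, $\Lambda=\nu_gw_g\Lambda_g>0$ holds $P_g$-almost surely. By (7), the limiting false-negative rate of group $g$ is
$$\mathcal R_g(w_g)=\mathbb E_{P_g}\Phi\Big(\sqrt\kappa/\vartheta-\psi^{-1}\big(\sqrt\kappa\,\nu_gw_g\Lambda_g\big)\Big).$$
This is a continuous, strictly decreasing bijection from $(0,\infty)$ onto $(0,1)$. Hence $r\mapsto\sum_g\nu_g\,(\mathcal R_g^{-1}(r))^2$ decreases strictly and continuously from $\infty$ to $0$. It equals $1$ at exactly one $r$, which determines the vector $w$ with equal rates.

This vector is realized by the admissible margins $\delta_g=w_g\bar\delta-1$, with $\bar\delta=\vartheta/\pi$, or $\bar\delta=\pi^{-2}$ if $\vartheta=\infty$. Any other positive vector with $\sum_g\nu_gw_g^2=1$ has a smaller coordinate, and so a larger worst rate.

If the laws of the $\Lambda_g$ agree, equal rates force $\nu_gw_g$ to be constant. The normalization then gives $\nu_gw_g=(\sum_{g'}\nu_{g'}^{-1})^{-1/2}$, which is the stated formula. ∎
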